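# POLYNOMIAL RATES UNDER NORMAL ERRORS IN VARIABLES: A SHARP SMOOTHNESS THRESHOLD FOR TYPICAL REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A response $Z=m(X)+\eta$ is observed together with $Y=X+\varepsilon$. The covariate has an unknown density on $[-1,1]^d$, and the errors are independent of it and have a known joint law. Under normal errors, the worst-case rate for estimating $m$ over a Gevrey class is slower than every power of $n$. We show that typical members of the class can be far easier to estimate. Let $m$ be a Gaussian Chebyshev series whose coefficients have standard deviations $\exp(-a|t|^\alpha)$, $0<\alpha<1$, so that $m$ is smooth but not analytic. If $\alpha>d/(d+1)$, then for almost every $m$ and every error law, an explicit estimator has error $O_P(n^{-c})$ at an independent design point. The exponent $c>0$ depends only on $d$ and $\alpha$. The threshold is exact: if $\alpha\le d/(d+1)$ and the errors are normal, no estimator has a polynomial rate on a set of functions of positive probability. If $\alpha>2d/(2d+1)$ and the design density is bounded away from zero, a second estimator, which uses $a$ and $\alpha$, converges uniformly at a polynomial rate for almost every $m$.

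*Abbreviated title.* Polynomial rates with normal errors

*AMS subject classification.* Primary 62G08. Secondary 62G20, 41A25.

*Key words and phrases.* Errors in variables; Normal errors; Gevrey classes; Christoffel function; Typical rates of convergence.

## 1 Introduction

Normal measurement error is regarded as the hopeless case of nonparametric regression. Fan and Truong (1993) proved that the optimal rate is logarithmic when the regression function has finitely many derivatives. Infinite differentiability does not remove the difficulty. For Fourier transforms that decay like $\exp(-B|t|^r)$, $0<r<2$, the rates of Comte and Taupin (2007) remain slower than every power of $n$.

Fan and Truong obtained their lower bound by perturbing the joint density of the covariate and the response. They remarked that the customary construction, which perturbs the regression function within a normal submodel, does not handle the problem. This paper is about that submodel. We consider

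$$Y=X+\varepsilon,\qquad Z=m(X)+\eta, \tag{1.1}$$

with $X\in[-1,1]^d$ and $(\varepsilon,\eta)$ independent of $X$. Three questions guide the discussion. (a) Can an estimator exploit the fact that $(X,m(X))$ lies on a graph? (b) Can it attain a polynomial rate when both errors are normal? (c) How much smoothness does this require?

For (a), note that deconvolution kernel estimators use only quantities that are linear in $m$, such as $E[X^t m(X)]$. When the joint error law is known, as we assume, model (1.1) also reveals $E[X^t m(X)^j]$ for $j\ge2$. Up to factors of $\log\log n$, about $(\log n)^{d+1}$ of these moments can be estimated accurately, against $(\log n)^d$ of the linear ones. Our estimator is built from the matrix of all of them.

The answer to (b) is negative in the worst case. We therefore draw $m$ from a Gaussian series with coefficients of size $\exp(-a|t|^\alpha)$, $0<\alpha<1$, hold it fixed, and ask what happens for almost every draw. These functions belong to a Gevrey class, which contains bump functions, so analytic continuation is not available. We prove that the answer is positive when $\alpha>d/(d+1)$, for the error at a random design point. Normality plays no part in this result, which holds for every known error law.

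For (c), we show that under normal errors the condition $\alpha>d/(d+1)$ is also necessary. With one covariate, the threshold is Gevrey order 2. The reason for this value is that about $(\log n)^{d/\alpha}$ coefficients are needed to describe $m$ with accuracy $n^{-c}$, and they must not outnumber the available moments. The main work is to prove that this count is attained, although the moments are nonlinear in $m$ and the design is unknown.

Several earlier papers use the graph structure. Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) identify (1.1) when the error laws are unknown; the rates in the latter paper are logarithmic. Genovese et al. (2012) obtain logarithmic bounds for manifolds observed with normal noise. The closest result is that of González-Sanz et al. (2025), who recover a fixed algebraic set at nearly parametric rates from a debiased moment matrix. Our graphs satisfy no polynomial equation, so we need a theorem on their approximation by algebraic sets. Minimizing a Christoffel–Darboux polynomial to recover a graph from moments is due to Marx et al. (2021). Finally, Fraysse (2013) showed in a white noise model that almost every function is as hard as the worst one. Our results show that this principle fails in (1.1).

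Section 2 defines the estimators, and Section 3 gives their rates. Section 4 contains the lower bounds. Some remarks follow in Section 5, and all proofs are in Section 6.

## 2 Moment matrix estimators

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be a random sample from (1.1), with empirical characteristic function $\hat\phi_n$. Let $\phi$ be the characteristic function of $(\varepsilon,\eta)$. Choose $\kappa\in(0,1]$ so that $|\phi|\ge1/2$ on $[-\kappa,\kappa]^{d+1}$.

Let $\hat\Phi_n$ be the $L_2$ projection of $\hat\phi_n/\phi$, on this cube, onto the polynomials of total degree at most $\lceil\log n\rceil$. The moment of $(X,m(X))$ with multi-index $u$ is estimated by the real part of $(-i)^{|u|}\partial^u\hat\Phi_n(0)$. Using only frequencies near the origin for a compactly supported variable goes back to Meister (2007).

Put

$$D_n=\lfloor\log n/(\log\log n)^2\rfloor,\qquad \delta_n=n^{-1/3}.$$

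Let $\mathbf p(x,z)$ be the vector of monomials in $(x,z)$ of total degree at most $D_n$, and let

$$\mathbf M=E\,\mathbf p(X,m(X))\,\mathbf p(X,m(X))^\top.$$

Replacing each moment in $\mathbf M$ by its estimate gives a symmetric matrix $\hat{\mathbf M}$. Define

$$\hat K_n(x,z)=\mathbf p(x,z)^\top(\hat{\mathbf M}+2\delta_n\mathbf I)^{-1}\mathbf p(x,z),\qquad \hat m_n(x)=\arg\min_{z\in\mathbb R}\hat K_n(x,z). \tag{2.1}$$

We take the smallest minimizer. If $\hat{\mathbf M}+2\delta_n\mathbf I$ is not positive definite, all estimators are set to zero. Computing $\hat m_n(x)$ requires one matrix inversion and the minimization of a polynomial in one variable. No knowledge of the design or of the smoothness of $m$ is used.

For uniform convergence we use a constrained version. Write $I=[-1,1]^d$. For $t\in\mathbb N_0^d$, let $T_t(x)=\prod_iT_{t_i}(x_i)$ be the Chebyshev polynomials, and put

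$$|t|=t_1+\dots+t_d,\qquad \lambda_t=\exp(-a|t|^\alpha),\qquad a>0,\quad 0<\alpha<1.$$

Let $\tilde m_n$ be a measurable minimizer of

$$\int_I\hat K_n(x,g(x))\,dx\quad\text{over}\quad g=\sum_t c_tT_t,\quad |c_t|\le(1+|t|)\lambda_t\log n. \tag{2.2}$$

The constraint set is compact in the uniform norm, so the minimum is attained.

## 3 Performance of the estimators

We use the following assumptions.

**Condition 1.**

i. The law $F$ of $X$ has a Lebesgue density on $I$.

ii. The vector $(\varepsilon,\eta)$ is independent of $X$, and its law is known.

The density need not be smooth or positive. The errors may be dependent on each other and need not have moments.

"Almost every $m$" refers to the law $\Pi$ of

$$m=\sum_t\lambda_t\xi_tT_t,\qquad \xi_t\ \text{independent } N(0,1). \tag{3.1}$$

In the variables $\arccos x_i$, these functions are Gevrey of order $1/\alpha$. Almost surely they are not analytic on $I$. We write $P_m$ for probability with $m$ held fixed, and $X_0$ for a draw from $F$ that is independent of the sample.

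### 3.1 The error at a random design point

**Theorem 1.** *Let $d/(d+1)<\alpha<1$. There are a constant $c=c(d,\alpha)>0$ and a set $\mathcal G$ with $\Pi(\mathcal G)=1$ such that, for every $m\in\mathcal G$ and every design and error law satisfying Condition 1,*

$$P_m\{|\hat m_n(X_0)-m(X_0)|>n^{-c}\}\to0. \tag{3.2}$$

**Remark 1.** Neither $c$ nor $\mathcal G$ depends on the error law. The theorem covers normal errors of any variance, Cauchy errors, and errors whose characteristic function has compact support.

### 3.2 The uniform error

**Theorem 2.** *Let $2d/(2d+1)<\alpha<1$. Assume Condition 1, and that the design density is bounded away from zero on $I$. Then, with $c$ and $\mathcal G$ as in Theorem 1, for every $m\in\mathcal G$,*

$$P_m\Big\{\sup_{x\in I}|\tilde m_n(x)-m(x)|>n^{-c}\Big\}\to0. \tag{3.3}$$

Both theorems rest on Lemma 6.6. Roughly, it says that a typical graph can be approximated as well by an implicit equation $P(x,z)=0$ of degree $o(N^\alpha)$ as by an explicit polynomial of degree $N$. Accuracy $n^{-c}$ calls for $N^\alpha\asymp\log n$. The implicit equation then has a degree low enough for its moments to be estimated.

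## 4 Optimality of the threshold

In this section $\hat g_n$ is an arbitrary sequence of estimators, which may use $F$, $a$ and $\alpha$. "Normal" means normal with a positive definite covariance matrix.

**Theorem 3.** *Let $0<\alpha\le d/(d+1)$. Assume Condition 1, with $(\varepsilon,\eta)$ normal. Then for every $\hat g_n$ and every $c>0$,*

$$\int P_m\{|\hat g_n(X_0)-m(X_0)|\le n^{-c}\}\,\Pi(dm)\to0. \tag{4.1}$$

*Consequently, for almost every $m$, there is no $c>0$ for which the error is $O_P(n^{-c})$.*

The next theorem shows that Theorem 1 depends both on the typicality of $m$ and on the form of (1.1). Let $\omega$ be the product arcsine law on $I$, and put

$$\mathcal F=\Big\{\sum_t c_tT_t:|c_t|\le\lambda_t\Big\},\qquad r_n=\exp\{-a(6\log n/\log\log n)^\alpha\}.$$

The sequence $r_n$ tends to zero more slowly than every power of $n$.

**Theorem 4.** *Let $0<\alpha<1$ and $F=\omega$.*

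*(i) In model (1.1) with normal errors,*

$$\liminf_{n\to\infty}\ \inf_{\hat g_n}\ \sup_{m\in\mathcal F}P_m\{|\hat g_n(X_0)-m(X_0)|>r_n\}\ge1/2.$$

*(ii) Suppose instead that $Z$ is binary with $P(Z=1\mid X)=m(X)$, and that $\varepsilon$ is normal and independent of $(X,Z)$. Let $O=\{m:0<m<1\text{ on }I\}$, a set of positive $\Pi$-measure. Then for every $\hat g_n$,*

$$\int_O P_m\{|\hat g_n(X_0)-m(X_0)|\le r_n\}\,\Pi(dm)\to0.$$

**Remark 2.** For $d=1$, normal errors and the arcsine design, the results are as follows. The entries say whether a polynomial rate is attainable at $X_0$.

| Setting | $0<\alpha\le1/2$ | $1/2<\alpha<1$ |
|---|---|---|
| Model (1.1), worst case over $\mathcal F$ | no | no |
| Binary response, almost every $m\in O$ | no | no |
| Model (1.1), almost every $m$ | no | **yes** |

**Remark 3.** In the binary model, as in the construction of Fan and Truong, the law of the data is an affine function of $m$. The higher moments of the response then say nothing new. In (1.1) they do, and Theorem 3 is proved by bounding the total information they carry.

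## 5 Concluding Remarks

The rates of Fan and Truong describe the worst case over a large family of joint distributions. The present results describe typical functions in the additive submodel, and the picture is different there.

- Above the threshold $d/(d+1)$, no known error law, however smooth, prevents a polynomial rate for almost every $m$.
- The gain requires the law of the response error, which deconvolution kernel estimators do not need.
- The exponent $c$ produced by the proof is very small, and the results are purely asymptotic. We do not determine the best exponent, and we do not exhibit a particular member of $\mathcal G$.
- We do not know whether a uniform polynomial rate holds for $d/(d+1)<\alpha\le2d/(2d+1)$. The exact typical rates below the threshold, and for functions with finitely many derivatives, also remain open.

## 6 Proofs

The letter $C$ denotes constants that do not depend on $n$ or $N$. For a real polynomial $P(x,z)$, let $|P|$ be the Euclidean norm of its monomial coefficients. Let $\mathcal P_N$ be the space of polynomials in $x$ of degree less than $N$ in each variable, with the Euclidean norm of the *Chebyshev* coefficients.

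We use two published inequalities.

* **Carbery and Wright (2001, Theorem 8).** If $p\neq0$ is a polynomial of degree at most $r$ in independent standard normal variables, then $P\{|p|\le u(Ep^2)^{1/2}\}\le Cr\,u^{1/r}$ for $u>0$, with an absolute constant $C$.
* **Remez inequality (Borwein and Erdélyi, 1995, Section 5.1).** If a trigonometric polynomial of degree $r$ is bounded by 1 outside a subset of the circle of length $s\le\pi/2$, then it is bounded by $e^{Crs}$ everywhere.

### 6.1 Proof of Theorem 1

We begin with two elementary lemmas.

**Lemma 6.1.** *For bounded $m$, the event $\mathcal E_n=\{\|\hat{\mathbf M}-\mathbf M\|_{\rm op}\le\delta_n\}$ has probability tending to one. On $\mathcal E_n$,*

$$\int\hat K_n(x,m(x))\,dF(x)\le(\log n)^{d+1}, \tag{6.1}$$

*and every $P$ of total degree at most $D_n$ satisfies*

$$P(x,z)^2\le\hat K_n(x,z)\,\{EP(X,m(X))^2+3\delta_n|P|^2\}. \tag{6.2}$$

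*Proof.* Let $\Phi$ be the characteristic function of $(X,m(X))$, and let $\Phi_n$ be its Taylor polynomial of degree $\lceil\log n\rceil$. On $[-\kappa,\kappa]^{d+1}$ we have $|\Phi-\Phi_n|\le1/n$ for large $n$, and $E|\hat\phi_n/\phi-\Phi|^2\le4/n$. Hence $\|\hat\Phi_n-\Phi_n\|_2=O_P(n^{-1/2})$.

By the Markov and Nikolskii inequalities for polynomials,

$$|\partial^u(\hat\Phi_n-\Phi_n)(0)|\le(C\log^2n)^{|u|+d+1}\,\|\hat\Phi_n-\Phi_n\|_2 .$$

For $|u|\le2D_n$, the factor on the right is $n^{o(1)}$. The order of $\mathbf M$ is at most $(\log n)^{d+1}$, so the first assertion follows.

On $\mathcal E_n$ we have $\mathbf M+\delta_n\mathbf I\le\hat{\mathbf M}+2\delta_n\mathbf I\le\mathbf M+3\delta_n\mathbf I$. The left side of (6.1) is the trace of $(\hat{\mathbf M}+2\delta_n\mathbf I)^{-1}\mathbf M$, which is at most the order of $\mathbf M$. Inequality (6.2) follows from the Cauchy–Schwarz inequality. ∎

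**Lemma 6.2.** *Let $\mathcal Q\subset\mathcal P_N$ be a subspace of codimension $\nu$, with $N\ge20$. The set of $x$ at which no unit vector $q\in\mathcal Q$ has $|q(x)|\ge1$ has $\omega$-measure at most $C\nu/N^d$.*

*Proof.* Since $\cos^2u+\cos^22u\ge7/16$, we have $\sum_{t<N}\cos^2(tu)\ge N/10$. Hence the squares of an orthonormal basis of $\mathcal P_N$ sum to at least $(N/10)^d$ at every point.

On the set in question, an orthonormal basis of $\mathcal Q$ contributes less than 1 to this sum. The remaining $\nu$ basis functions each satisfy $\int q^2d\omega\le1$. Apply Markov's inequality. ∎

**Notation for Lemmas 6.3–6.6.** Fix $\gamma\in(d/(d+1),\alpha)$. If $\alpha>2d/(2d+1)$, require also that $\gamma>2-\alpha-\alpha/d$. Let $b\ge1$ be a constant, to be chosen in Lemma 6.4. For large $N$, put

$$h=aN^\alpha,\qquad L=\lceil N^\gamma\rceil,\qquad J=\lceil b^{d+1}N^{d(1-\gamma)}\rceil,\qquad R=(L+1)^d(J+1).$$

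Then $L=o(h)$, $J=o(N^\gamma)$, and $b^{d+1}N^d\le R\le2b^{d+1}N^d$.

We first treat the coefficients of $m$ as indeterminates $\theta_t$, $|t|\le N$, and record only their orders of magnitude. Lemma 6.5 transfers the conclusions to random coefficients. For a polynomial in $\theta$ with rational coefficients, define

$$\Big|\sum_\mu c_\mu\theta^\mu\Big|_*=\max_{\mu:\,c_\mu\ne0}\ \prod_t\lambda_t^{\mu_t}.$$

This is multiplicative and satisfies $|f+g|_*\le\max(|f|_*,|g|_*)$. It therefore extends to an ultrametric absolute value on the field $\mathbb K=\mathbb Q(\theta)$. Nonzero rationals have absolute value 1. For $\partial_\ell=\partial/\partial\theta_\ell$,

$$|\partial_\ell f|_*\le|f|_*/\lambda_\ell,\qquad f\in\mathbb K. \tag{6.3}$$

This is clear for polynomials, and the quotient rule gives the general case.

For $f=\sum f_{tj}T_t(x)v^j\in\mathbb K[x,v]$ and $y,s\ge0$, let

$$\|f\|_{y,s}=\max_{t,j}|f_{tj}|_*\,e^{y|t|-sj}.$$

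The *exponent* of $f\ne0$ is the lexicographically largest $(t,j)$ that attains this maximum. The change of basis between $T_t$ and $x^t$ is rational and triangular for the componentwise order. Hence the norm and the exponent are the same in the monomial basis. The following properties are then immediate.

(A) Under multiplication, norms multiply and exponents add. Adding a polynomial of strictly smaller norm does not change the exponent.

(B) Let $f$ have exponent $(t,j)$. If $j\ge1$, then $\partial_vf$ has norm $e^s\|f\|_{y,s}$ and exponent $(t,j-1)$. If $t_i\ge1$, then $\partial_{x_i}f$ has norm $e^{-y}\|f\|_{y,s}$, and its exponent is obtained by lowering $t_i$ by one.

Let $\mathcal V\subset\mathbb K[x,z]$ consist of the polynomials of degree at most $L$ in each $x_i$ and at most $J$ in $z$. Its dimension is $R$. Put

$$m_N=\sum_{|t|\le N}\theta_tT_t,\qquad \widetilde P(x,v)=P(x,m_N(x)+v).$$

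By the norm and exponent of $P\in\mathcal V$ we mean those of $\widetilde P$. Since $\|m_N\|_{0,0}\le1$, neither this substitution nor its inverse increases the largest coefficient. Thus $\|P\|_{0,0}$ is the largest absolute value of a coefficient of $P$ itself.

(C) For each $(y,s)$, the nonzero elements of $\mathcal V$ have exactly $R$ different exponents.

To see this, take a nontrivial linear combination of elements with different exponents. Among its terms of largest norm, the one with the largest exponent cannot be cancelled. Such elements are therefore independent, and there are at most $R$ exponents. Conversely, choose an exponent and pass to the hyperplane on which the corresponding coefficient vanishes. That exponent does not occur there. Repeating this step produces $R$ different exponents.

The next two lemmas differentiate $P$ with respect to the parameters $\theta$, which does not raise its degree. This device is borrowed from algebraic geometry; see Ein, Küchle and Lazarsfeld (1995). The first step of Lemma 6.4 is modeled on the stability properties of generic initial ideals (Eisenbud, 1995, Section 15.9).

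**Lemma 6.3.** *There is a constant $\beta=\beta(d,\alpha)$ such that, for large $N$ and all $P\in\mathcal V$,*

$$\|P\|_{0,h}\ge e^{-\beta bh}\,\|P\|_{0,0}.$$

*Proof.* Let $P\ne0$ and $a<s\le h$. Let $r$ be the largest integer with $ar^\alpha<s$. Then $1\le r<N$ and $r\ge(s/a)^{1/\alpha}/2$. Suppose that $P$ has exponent $(t,j)$ for the norm $\|\cdot\|_{0,s}$, with $j\ge1$.

For $|\ell|\le r$, apply $\partial_\ell$ to the coefficients of $P$. The result belongs to $\mathcal V$, and the chain rule gives

$$\widetilde{\partial_\ell P}=\partial_\ell\widetilde P-T_\ell\,\partial_v\widetilde P. \tag{6.4}$$

The second term has norm $e^s\|P\|_{0,s}$. By (6.3), the first has norm at most $\|P\|_{0,s}/\lambda_\ell$, which is strictly smaller. So $\partial_\ell P$ has exponent $(t+\ell,j-1)$.

By iteration, every $(t+\ell,j-i)$ with $1\le i\le j$ and $|\ell|\le ir$ is an exponent. Property (C) now yields

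$$R\ge\sum_{i=1}^j\frac{(ir)^d}{d!}\ge\frac{j^{d+1}r^d}{(d+1)!}.$$

Therefore

$$j\le C_d\,b\,N^{d/(d+1)}(s/a)^{-d/\{(d+1)\alpha\}}. \tag{6.5}$$

The function $s\mapsto\log\|P\|_{0,s}$ is continuous and piecewise linear, with slope $-j$. Use $j\le J$ on $[0,a]$ and (6.5) on $(a,h]$. The power of $s$ in (6.5) is integrable at zero, because $\alpha>d/(d+1)$. We obtain

$$\log\|P\|_{0,0}-\log\|P\|_{0,h}\le aJ+C_{d,\alpha}\,bh.$$

Since $J=o(h)$, the lemma follows. ∎

From now on, put

$$y=h/(2N),\qquad s=h/2,\qquad k=4(d+63),$$

and let $A$ be the set of exponents of $\mathcal V$ for the norm $\|\cdot\|_{y,s}$. This set is not random. Lemma 6.3 implies

$$\|P\|_{y,s}\ge e^{-\beta bh}\|P\|_{0,0},\qquad P\in\mathcal V. \tag{6.6}$$

**Lemma 6.4.** *One can choose $b=b(d,\alpha)$ so that, for large $N$, the set $A$ contains every $(t,j)$ with $\max_it_i\le kN$ and $j\le k$.*

*Proof. Step 1: $A$ is closed under lowering a positive coordinate.* For the coordinate $j$, apply $\partial_z$ and use (B).

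For $t_i$, write $\partial_{x_i}m_N=\sum_{|\ell|<N}\theta'_\ell T_\ell$. Each $\theta'_\ell$ is a rational combination of those $\theta_t$ with $|\ell|<|t|\le N$. Since $(|\ell|+1)^\alpha-|\ell|^\alpha\ge\alpha N^{\alpha-1}$, we have $|\theta'_\ell|_*\le\lambda_\ell e^{-\alpha h/N}$. By (6.3), the derivation $\mathcal D=\sum_\ell\theta'_\ell\partial_\ell$ satisfies

$$|\mathcal Df|_*\le e^{-\alpha h/N}|f|_*,\qquad f\in\mathbb K.$$

By construction, $\mathcal Dm_N=\partial_{x_i}m_N$. Hence $Q=\partial_{x_i}P-\mathcal DP$, which belongs to $\mathcal V$, satisfies

$$\widetilde Q=\partial_{x_i}\widetilde P-\mathcal D\widetilde P.$$

Suppose that the exponent of $P$ has $t_i\ge1$. The first term has norm $e^{-h/(2N)}\|P\|_{y,s}$, and the second has strictly smaller norm because $\alpha>1/2$. So the exponent of $Q$ is that of $P$ with $t_i$ lowered by one.

*Step 2: $A$ is bounded.* For $|t|\le N$ we have $2y|t|\le a|t|^\alpha$, so that $\|m_N\|_{2y,0}\le1$. It follows that

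$$\|P\|_{2y,0}\le e^{2ydL}\|P\|_{0,0}\le e^h\|P\|_{0,0}.$$

If $P$ has exponent $(t,j)$, then also $\|P\|_{2y,0}\ge e^{y|t|+sj}\|P\|_{y,s}$. Together with (6.6), this gives

$$|t|/N+j\le2\beta b+2.$$

*Step 3: counting.* Suppose that $(kN,\dots,kN,k)\notin A$. By Step 1, every member of $A$ has $j<k$ or has some $t_i<kN$. By Step 2,

$$|A|\le(d+1)\,k\,(2\beta b+3)^dN^d.$$

But $|A|=R\ge b^{d+1}N^d$, a contradiction for large $b$. So $(kN,\dots,kN,k)\in A$, and Step 1 completes the proof. ∎

We now express these facts by a matrix $\mathbf B$. Its $R$ columns correspond to the basis $T_t(x)z^j$ of $\mathcal V$. Its rows are the following linear forms in $P$, each multiplied by a weight:

- the coefficient of $T_tv^j$ in $\widetilde P$, with weight $e^{y|t|-sj}$, for all $\max_it_i\le L+JN$ and $j\le J$;
- the $R$ coordinates of $P$ itself, each with weight $e^{-\beta bh}$.

There are at most $N^C$ rows. Let $\mathbf B_A$ be the square submatrix formed by the rows of the first kind that are indexed by $A$. Substituting $\theta_t=\lambda_t\xi_t$ makes $\mathbf B$ a real random matrix.

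**Lemma 6.5.** *Put $\rho_N=N^{d(1-\gamma)-\alpha}\log N$. Almost surely, for all large $N$, the matrix $\mathbf B_A$ is invertible, and*

$$|\mathbf B\mathbf B_A^{-1}f|\le e^h|f|$$

*for all $f$ in a subspace of $\mathbb R^A$ of codimension at most $CN^d\rho_N$. The norms here are Euclidean.*

*Proof.* Denote the unweighted forms by $l_i$ and their weights by $w_i$. For a set $S$ of $R$ rows, let $\Delta_S\in\mathbb Q[\theta]$ be the unweighted minor, and put $w_S=\prod_{i\in S}w_i$.

By (6.6) and the definition of $A$, for every $P\ne0$ the maximum of $w_i|l_i(P)|_*$ is attained at some $i\in A$. Thus the forms $l_e$, $e\in A$, are a basis of the dual of $\mathcal V$. The dual basis $P_e$ satisfies $w_i|l_i(P_e)|_*\le w_e$ for all $i$. Since $\Delta_S=\Delta_A\det(l_i(P_e))_{i\in S,\,e\in A}$, the ultrametric inequality gives

$$w_S|\Delta_S|_*\le w_A|\Delta_A|_*\qquad\text{for all }S. \tag{6.7}$$

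Next we compare $|\cdot|_*$ with ordinary size. A product of at most $J+1$ of the $T_t$ is a convex combination of Chebyshev polynomials, with coefficients in $2^{-dJ}\mathbb Z$. So each unweighted entry is a polynomial in $\theta$ of degree at most $J$. Its coefficients lie in $2^{-dJ}\mathbb Z$, and their absolute values sum to at most $N^{CJ}$. Consequently $\Delta_S$ has degree at most $RJ$, its nonzero coefficients have modulus at least $2^{-dRJ}$, and these moduli sum to at most $N^{CRJ}$.

Almost surely, $\max_{|t|\le N}|\xi_t|\le N$ for large $N$. After the substitution we therefore have

$$|\Delta_S|\le N^{CRJ}|\Delta_S|_*\qquad\text{for all }S. \tag{6.8}$$

As a polynomial in $\xi$, the minor $\Delta_A$ has a coefficient of modulus at least $2^{-dRJ}|\Delta_A|_*$. For a polynomial $p$ of degree at most $r$ in $n_0$ standard normal variables, every coefficient is at most $\{(n_0+1)r\}^{r/2}(Ep^2)^{1/2}$ in modulus. Indeed, its orthonormal Hermite expansion has at most $(n_0+1)^r$ terms, and each basis polynomial has coefficients bounded by $r^{r/2}$. Hence $(E\Delta_A^2)^{1/2}\ge N^{-CRJ}|\Delta_A|_*$.

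Apply the Carbery–Wright inequality with $r=RJ$ and $u=(rN^2)^{-r}$. The exceptional probability is $O(N^{-2})$. By the Borel–Cantelli lemma, almost surely for large $N$,

$$|\Delta_A|\ge N^{-CRJ}|\Delta_A|_*>0. \tag{6.9}$$

Put $\mathbf U=\mathbf B\mathbf B_A^{-1}$. The Cauchy–Binet formula and (6.7)–(6.9) give

$$\det(\mathbf U^\top\mathbf U)=\sum_S\frac{w_S^2\Delta_S^2}{w_A^2\Delta_A^2}\le N^{CRJ}.$$

The matrix $\mathbf U$ contains the identity as a submatrix, so all its singular values are at least 1. At most $CRJ(\log N)/h\le CN^d\rho_N$ of them can exceed $e^h$. The remaining right singular vectors span the required subspace. ∎

Since $d(1-\gamma)<\alpha$, the sequence $\rho_N$ decays like a power of $N$. Let $\mathcal G$ be the set of $m$ for which Lemma 6.5 holds and $\sup_t|\xi_t|/(1+|t|)<\infty$. Then $\Pi(\mathcal G)=1$. From here on, $m_N$ is the real partial sum of (3.1) over $|t|\le N$. For $m\in\mathcal G$ and large $N$, since $100^\alpha\ge10$,

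$$\|m-m_N\|_\infty\le e^{-0.9h},\qquad \|m-m_{100N}\|_\infty\le e^{-9h}. \tag{6.10}$$

**Lemma 6.6.** *There is a constant $C_0=C_0(d,\alpha)$ with the following property. For $m\in\mathcal G$ and large $N$, there is a subspace $\mathcal Q_N\subset\mathcal P_N$ of codimension at most $CN^d\rho_N$. For each unit vector $q\in\mathcal Q_N$, there is a real polynomial $P$ of total degree at most $CN^\gamma$, with $|P|\le e^{C_0h}$, such that*

$$|P(x,z)-q(x)\{z-m(x)\}|\le e^{-8h}\qquad\text{whenever } x\in I,\ |z-m(x)|\le e^{-h}. \tag{6.11}$$

*Proof.* For $q\in\mathcal P_N$, consider the target

$$q\,(z-m_{100N})=q\,\{v-(m_{100N}-m_N)\},\qquad v=z-m_N.$$

Its expansion in the $T_tv^j$ involves only $\max_it_i\le101N$ and $j\le1$. By Lemma 6.4, these indices lie in $A$. Let $f\in\mathbb R^A$ be the vector of its weighted coefficients. Let $\mathcal Q_N$ consist of those $q$ for which $f$ lies in the subspace of Lemma 6.5. The map $q\mapsto f$ is linear, so the codimension is as stated.

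Let $q\in\mathcal Q_N$ be a unit vector. The absolute values of the unweighted coefficients of the target sum to at most $2N^{d/2}$. Their weights are at most $e^{y(100+d)N}$. Hence $|f|\le e^{(51+d)h}$.

Let $P$ have coordinate vector $\mathbf B_A^{-1}f$. By Lemma 6.5, the image of this vector under $\mathbf B$ has norm at most $e^{(52+d)h}$. The rows of the second kind bound the norm of the coordinate vector by $e^{(\beta b+52+d)h}$. Passing to monomials costs a factor $C^L\le e^h$. So we may take $C_0=\beta b+53+d$.

The polynomial $\widetilde P$ and the target have the same coefficients on $A$. Every index outside $A$ has $|t|>kN$ or $j>k$. In the region of (6.11), we have $|v|\le e^{-3h/4}$ by (6.10). Each term of $\widetilde P$ outside $A$ is therefore bounded by

$$e^{(52+d)h}\exp\{-h|t|/(2N)-hj/4\}\le e^{(52+d-k/4)h}=e^{-11h}.$$

There are at most $N^C$ such terms. Finally, $|q\,(m-m_{100N})|\le N^{d/2}e^{-9h}$. This proves (6.11). ∎

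**Proof of Theorem 1.** Fix $m\in\mathcal G$, take $n$ large, and work on $\mathcal E_n$. Put

$$N_i=2^i\lfloor D_n/100\rfloor,\qquad h_i=aN_i^\alpha.$$

Let $i^*$ be the last index with $(C_0+8)h_i\le(\log n)/6$. Then $h_0/\log\log n\to\infty$ and $h_{i+1}\le2h_i$. With $c=1/\{2(C_0+8)\}$, we have

$$e^{-6h_{i^*}}\le n^{-c}. \tag{6.12}$$

Let $E_i$ be the exceptional set of Lemma 6.2 for $\mathcal Q_{N_i}$, so that $\omega(E_i)\le C\rho_{N_i}$. Call $(x,z)\in I\times\mathbb R$ *admissible* if $\hat K_n(x,z)\le(\log n)^{d+9}$. We claim that every admissible point satisfies

$$|z-m(x)|\le e^{-7h_0}, \tag{6.13}$$

and, for $1\le i\le i^*$,

$$x\notin E_i\ \text{ and }\ |z-m(x)|\le e^{-h_i}\quad\Longrightarrow\quad|z-m(x)|\le e^{-7h_i}. \tag{6.14}$$

For (6.13), apply (6.2) to $P=z-m_{100N_0}(x)$. This polynomial has degree at most $D_n$, and $|P|\le C^{D_n}=n^{o(1)}$. By (6.10) it is bounded by $e^{-9h_0}$ on the graph. Since $h_0=o(\log n)$, (6.13) follows.

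For (6.14), choose a unit vector $q\in\mathcal Q_{N_i}$ with $|q(x)|\ge1$, and take $P$ from Lemma 6.6. Its degree is at most $C(\log n)^{\gamma/\alpha}\le D_n$, and it is bounded by $e^{-8h_i}$ on the whole graph. By (6.2),

$$|P(x,z)|\le(\log n)^C\{e^{-8h_i}+2n^{-1/6}e^{C_0h_i}\}\le3(\log n)^Ce^{-8h_i}.$$

By (6.11), $|z-m(x)|\le|P(x,z)|+e^{-8h_i}\le e^{-7h_i}$. This proves the claim.

Since $7h_i\ge h_{i+1}$, induction and (6.12) show that every admissible point with $x\notin\bigcup_iE_i$ satisfies $|z-m(x)|\le n^{-c}$.

Now $\omega(\bigcup_iE_i)\le C\sum_i\rho_{N_i}\to0$. As $F$ is absolutely continuous with respect to $\omega$, also $F(\bigcup_iE_i)\to0$. Finally, $\hat K_n(x,\hat m_n(x))\le\hat K_n(x,m(x))$. By (6.1), the point $(x,\hat m_n(x))$ is admissible outside a set of $F$-measure at most $(\log n)^{-8}$. This proves (3.2). ∎

### 6.2 Proof of Theorem 2

Let $p$ be a polynomial of degree at most $r$ in each variable, and let $\omega(E)\le\rho$ with $\rho$ small. Then

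$$\|p\|_\infty\le\exp(Cr\rho^{1/d})\sup_{I\setminus E}|p|. \tag{6.15}$$

For $d=1$, this is the Remez inequality for $p(\cos\vartheta)$. The general case follows by induction on $d$. Indeed, the values of $x_1$ whose sections of $E$ have measure above $\rho^{(d-1)/d}$ form a set of measure at most $\rho^{1/d}$.

Keep the notation of the last proof. For large $n$, the function $m$ satisfies the constraint in (2.2). By (6.1) and the lower bound on the design density,

$$\int_I\hat K_n(x,\tilde m_n(x))\,dx\le C(\log n)^{d+1}.$$

Thus $(x,\tilde m_n(x))$ is admissible outside a set $E'$ of Lebesgue measure at most $C(\log n)^{-8}$. The density of $\omega$ belongs to $L_{3/2}$, so $\omega(E')\le C(\log n)^{-8/3}$. This is at most $\rho_{N_i}$ for all $i\le i^*$, because $\rho_N\ge1/N$ and $N_i\le C(\log n)^2$.

Put $u=\tilde m_n-m$. Suppose that $|u|\le e^{-7h_i}$ outside $E'\cup E_i$. By the constraint in (2.2), $u$ is uniformly within $e^{-8h_i}$ of its partial sum of degree $100N_i$. Hence (6.15) gives

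$$\|u\|_\infty\le e^{-8h_i}+2e^{-7h_i}\exp(CN_i\rho_{N_i}^{1/d})\le e^{-6h_i}. \tag{6.16}$$

The last step uses $\gamma>2-\alpha-\alpha/d$, which implies $N\rho_N^{1/d}=o(N^\alpha)$.

The supposition holds for $i=0$ by (6.13). If it holds for some $i<i^*$, then $\|u\|_\infty\le e^{-h_{i+1}}$ by (6.16), and it holds for $i+1$ by (6.14). So (6.16) holds for $i=i^*$, and (6.12) completes the proof. ∎

### 6.3 Proof of Theorem 3

Put $\ell_n=\lceil5\log n/\log\log n\rceil$. The first lemma is a standard moment comparison; see, for example, Wu and Yang (2020).

**Lemma 6.7.** *Let $\nu$ be a signed measure of total variation at most 2 on a fixed bounded subset of a Euclidean space, and let $\varphi$ be the standard normal density. If all moments of $\nu$ of order at most $\ell_n$ are bounded by $n^{-2}$ in modulus, then $\|\nu*\varphi\|_1\le Cn^{-2}$.*

*Proof.* Denote the moments by $\nu_u$. By the Cauchy–Schwarz inequality,

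$$\|\nu*\varphi\|_1^2\le\int\frac{(\nu*\varphi)^2}{\varphi}=\sum_u\frac{\nu_u^2}{u!}\le Cn^{-4}+\sum_{i>\ell_n}\frac{C^i}{i!}.$$

The last sum is $n^{-5+o(1)}$. ∎

**Lemma 6.8.** *Fix $c>0$ and $\tau\in(0,1)$. For a measurable function $g$, put*

$$S(g)=\{m:\omega(|g-m|\le n^{-c})\ge\tau\}.$$

*There is a constant $c'>0$ such that, for large $n$,*

$$\sup_g\Pi(S(g))\le\exp\{-c'(\log n)^{1+d/\alpha}\}.$$

*Proof.* Let $N$ be the largest integer with $\exp\{-a(dN)^\alpha\}\ge n^{-c/2}$. Let $r=\lfloor\tau_1N^d\rfloor$, where $\tau_1>0$ is a small constant. Draw $x_1,\dots,x_r$ independently from $\omega$, and independently of $m$.

Call $x_i$ a *hit* if $|g(x_i)-m(x_i)|\le n^{-c}$. Call it *new* if some unit vector $q\in\mathcal P_N$ vanishes at $x_1,\dots,x_{i-1}$ and has $|q(x_i)|\ge1$. By Lemma 6.2, each point fails to be new with probability at most $C\tau_1$. For small $\tau_1$, with probability at least $3/4$, at most $\tau r/4$ points are not new.

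If $m\in S(g)$ and $n$ is large, then with probability at least $3/4$ there are at least $\tau r/2$ hits. So for such $m$, with probability at least $1/2$, at least $\tau r/4$ new points are hits.

Now condition on the points. If $x_i$ is new, the vector $(T_t(x_i))_{t\in\{0,\dots,N-1\}^d}$ is at distance at least 1 from the span of the earlier vectors. The conditional standard deviation of $m(x_i)$, given $m(x_1),\dots,m(x_{i-1})$, is therefore at least $n^{-c/2}$. The conditional probability of a hit is at most $n^{-c/2}$. A union bound over subsets of the new points gives

$$\tfrac12\,\Pi(S(g))\le2^r\,n^{-c\tau r/8}.$$

Since $r\asymp(\log n)^{d/\alpha}$, the lemma follows. ∎

**Proof of Theorem 3.** Apply an affine transformation to the observations so that the errors become standard normal. Fix $B>0$. Partition $\{m:\|m\|_\infty\le B\}$ by rounding, to precision $n^{-2}$, the moments of order at most $\ell_n$ of the transformed vector $(X,m(X))$. The number $\mathcal N$ of nonempty cells satisfies

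$$\log\mathcal N\le C\ell_n^{d+1}\log n=o\{(\log n)^{d+2}\}.$$

By Lemma 6.7, two functions in the same cell give laws of the sample that are within $C/n$ in total variation. Replace the law under $m$ by the law under a fixed representative of its cell. Fubini's theorem then gives

$$\int_{\|m\|_\infty\le B}P_m\{m\in S(\hat g_n)\}\,\Pi(dm)\le\frac Cn+\mathcal N\sup_g\Pi(S(g)).$$

When $\alpha\le d/(d+1)$, we have $1+d/\alpha\ge d+2$, and the right side tends to zero by Lemma 6.8.

Since $B$ and $\tau$ are arbitrary, $\omega(|\hat g_n-m|\le n^{-c})\to0$ in probability under the joint law of $m$ and the sample. By absolute continuity, the same is true with $F$ in place of $\omega$. This proves (4.1).

By Fatou's lemma, for almost every $m$ the integrand in (4.1) has lower limit zero, simultaneously for all rational $c>0$. This rules out every polynomial rate. ∎

### 6.4 Proof of Theorem 4

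Let $t=(\ell_n+1,0,\dots,0)$, so that $r_n/\lambda_t\to0$. Under $\omega$, the variable $T_t(X_0)$ is distributed as the cosine of a uniform angle.

(i) Take $m_\pm=\pm\lambda_tT_t\in\mathcal F$. An odd power of $T_t$ is a combination of $T_t,T_{3t},\dots$, and so is orthogonal under $\omega$ to all polynomials of degree at most $\ell_n$. Even powers of $m_+$ and $m_-$ agree. Thus $(X,m_+(X))$ and $(X,m_-(X))$ have the same moments up to order $\ell_n$. This property is preserved when the errors are standardized.

By Lemma 6.7, the two laws of the sample are within $C/n$ in total variation. On the other hand, $|m_+(X_0)-m_-(X_0)|>2r_n$ with probability tending to one. The two probabilities of an error larger than $r_n$ therefore sum to at least $1-o(1)$.

(ii) Put $m^\circ=m-\lambda_t\xi_tT_t$. Since $O$ is open in the uniform norm, $\Pi(m\in O,\ m^\circ\notin O)\to0$.

Suppose that both functions belong to $O$, and let $f_\varepsilon$ be the error density. The total variation distance between the corresponding laws of $(Y,Z)$ is at most $|\xi_t|\,\|(T_t\,\omega)*f_\varepsilon\|_1$. The measure $T_t\,\omega$ has vanishing moments up to order $\ell_n$. By Lemma 6.7, the laws of the sample are within $C|\xi_t|/n$.

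We may therefore generate the sample from $m^\circ$, on the event $m^\circ\in O$, at a cost of $o(1)$. Then $\xi_t$ is independent of $m^\circ$, the sample and $X_0$. Conditionally on these, the probability that $|\hat g_n(X_0)-m(X_0)|\le r_n$ is at most

$$\min\{1,\ r_n/(\lambda_t|T_t(X_0)|)\}.$$

Its expectation tends to zero by dominated convergence. ∎
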